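# The Sample Complexity of Learning Safe yet Effective Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a controller that maximizes, in order of priority, the probability of safety, the probability of a linear temporal logic (LTL) task, and a discounted return. Near-ties rule out any worst-case bound, so we draw the transition probabilities at random on a known graph. Any two of the objectives can then be learned with polynomially many samples. For all three, the answer is $2^{\Theta(m)}$ on graphs with $m$ edges and bounded out-degree. On one fixed graph, it is triply exponential in the length of the specifications. The lower bounds hold for every learner, for uniformly random probabilities, and with an error of $1/4$ allowed in each objective. They come from a three-state Bellman recursion that is chaotic and stays chaotic under perturbation. The upper bounds are attained by a model-free algorithm that needs no tuning and converges almost surely on every finite Markov decision process.

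## I. Introduction

A controller is often required to be safe first, to complete its task second, and to perform well third. Bozkurt, Wang and Pajic [1] formalized this ordering for unknown Markov decision processes (MDPs), using a safety formula, an LTL formula and a discounted Quality of Control (QoC) return. Their reinforcement learning (RL) guarantee is asymptotic. It also requires five parameters to be small enough, where "small enough" depends on the unknown environment. This leaves two questions. Can such controllers be learned with no knowledge of the environment? How much experience does it take?

Lexicographic learning goes back to [3] and has also been studied for bandits [5]. For discounted objectives, Skalse et al. [4] prove convergence when a tolerance lies below the unknown action gaps. For an arbitrary tolerance, their guarantee covers the first two objectives. LTL objectives have no uniform sample bound in general [6], but one LTL objective followed by one cost can be learned with finitely many samples when the transition probabilities are bounded below [7]. Convergence without prior knowledge is known for a single specification through model-based methods [8], [9], and for model-free reachability under a restriction on end components [10].

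With three objectives, a near-tie in safety makes every worst-case bound infinite (Example 1). Near-ties look like accidents that a random perturbation should remove, which suggests a smoothed analysis [11]. Christ and Yannakakis [12] used perturbations that preserve the transition graph to prove running-time lower bounds for policy iteration. Balaji et al. [13] encoded hard computations in Bellman recursions with exactly prescribed probabilities. Neither result limits what can be learned from samples.

In this work, we show that randomness does not remove the difficulty, and we give matching upper bounds.

- On some graphs with $m$ edges, every learner needs $2^{\Omega(m)}$ samples when the transition probabilities are uniformly random. This holds even if it only has to come within $1/4$ of each of the three optimal values (Theorem 1).
- On one fixed graph, the number of samples needed is triply exponential in the length of the safety formula (Theorem 2).
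- One model-free algorithm, with no environment-dependent parameters, solves the problem of [1] in the limit on every finite MDP. On smoothed instances, its sample size is exponential in $m$ and triply exponential in the formula length (Theorem 3).

If any one objective is removed, the sample size is polynomial in the sizes of the graph and the automata (Proposition 1).

The main new ingredient is a Bellman recursion that, after normalization, doubles an angle. Its weights are those of Chaikin's corner cutting [14], and we control its perturbations by the method of Lasota and Yorke [15]. The algorithm combines known tools: the action pruning of [1], the rewards of [2], phased Q-learning [16], and tolerances that shrink more slowly than the estimation error, as in [17].

## II. Preliminaries and Problem Statement

### A. Markov Decision Processes

**Definition 1.** An MDP $\mathcal M=(S,s_0,A,P,R,\gamma,\mathrm{AP},L)$ has a finite state set $S$, an initial state $s_0$, finite nonempty action sets $A(s)$, transition distributions $P(s,a,\cdot)$ called *rows*, rewards $R:S\to[0,1]$, a discount factor $\gamma\in[0,1)$, and labels $L:S\to2^{\mathrm{AP}}$. Its *skeleton* consists of all of this except $P$, together with the support of each row.

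We write $m$ for the number of edges, that is, triples with $P(s,a,s')>0$. We write $d$ for the largest support size. The return of a path is $G=\sum_{t\ge0}\gamma^tR(s_t)$. As in [1], policies for $\mathcal M$ may randomize and have finite memory.

**Definition 2.** A prior on the MDPs with a given skeleton is *$\kappa$-smooth* if the rows are independent and each has density at most $\kappa$ relative to the uniform distribution on its simplex. The case $\kappa=1$ is the *uniform prior*.

The uniform prior is $\kappa$-smooth for every $\kappa\geq1$.

In a finite MDP, a pure memoryless policy is optimal from all states at once for a Büchi objective [18]. The same holds for a discounted objective, also with state-dependent discount factors below one [19]. We abbreviate "bottom strongly connected component" as BSCC.

### B. Linear Temporal Logic

We use the operators $\bigcirc$ (next), $\square$ (always), $\lozenge$ (eventually) and $\mathsf W$ (weak until). Formulas built from literals with $\wedge,\vee,\bigcirc,\square,\mathsf W$ are safety formulas [20]. We need two translations. Each produces $2^{2^{O(\ell)}}$ states from a formula of length $\ell$.

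- A safety formula $\psi$ has a deterministic automaton $\mathcal A_\psi$ whose non-accepting states are absorbing. A word satisfies $\psi$ exactly when its run avoids them [20].
- An LTL formula $\varphi$ has an equivalent *suitable* limit-deterministic Büchi automaton $\mathcal A_\varphi$ [21]. Suitable means that, in its product with any finite MDP, the maximal acceptance probability equals the maximal probability of $\varphi$.

We take the automata to be complete and merge each $\varepsilon$-transition into an adjacent letter transition. Let $q$ be the product of their numbers of states.

### C. Problem Formulation

For a policy $\pi$, put $J_1(\pi)=\Pr_\pi(\psi)$, $J_2(\pi)=\Pr_\pi(\varphi)$ and $J_3(\pi)=\mathbb E_\pi G$. The lexicographic values are

$$v_1=\max J_1,\qquad v_2=\max\{J_2:J_1=v_1\},\qquad v_3=\sup\{J_3:J_1=v_1,\ J_2=v_2\}.$$

The last supremum need not be attained [1].

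**Definition 3.** A policy is *$\nu$-optimal* if $J_1=v_1$, $J_2=v_2$ and $J_3\ge v_3-\nu$. It is *$\epsilon$-adequate* if $J_i\ge v_i-\epsilon$ for $i=1,2,3$.

The first notion is the goal of [1], and our algorithm meets it. Our lower bounds hold for the second, weaker notion.

A learner knows the skeleton, the specifications and the prior. It adaptively chooses at most $N$ pairs $(s,a)$, receives an independent sample of $P(s,a,\cdot)$ for each, and outputs a policy. Its success probability is taken over the prior, the samples and its own randomness.

**Problem 1.** Determine how large $N$ must be to learn an adequate, or near-optimal, policy under smooth priors.

**Example 1.** At $s_0$ the controller moves to one of two states, *left* or *right*, neither of which can be visited again. Only *left* has the label $\mathit{goal}$. Only *right* has a reward, equal to $1$. Let $\varphi=\lozenge\mathit{goal}$ and $\gamma\ge1/2$. We call this the *fork*.

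Suppose a $1/4$-adequate policy goes left with probability $\lambda$. If left is strictly safer, then $v_2=1$, so $\lambda\ge3/4$. If right is strictly safer, then $v_3=\gamma$, so $\lambda\le1/(4\gamma)\le1/2$. An adequate policy therefore reveals the safer side.

If the two sides are safe with probabilities $u$ and $1/2$, no sample size works for all $u$. For uniformly random $u$, however, $N$ samples give failure probability $O(N^{-1/2})$. A lower bound under a smooth prior needs the safer side to change throughout the parameter range.

## III. Lower Bounds for Lexicographic Safety, LTL and QoC Objectives

In this section $\gamma\ge1/2$, and a learner *succeeds* if its output is $1/4$-adequate.

### A. Lane MDP Construction

There are three lanes $i\in\mathbb Z/3\mathbb Z$ and $H$ stages. The state $(i,t)$ means that the agent is in lane $i$ with $t$ stages to go. For $t\ge1$, the agent *slips* with probability $\sigma_{t,i}$ and moves to $(i,t-1)$. Otherwise it enters a choice state, from which it moves to either $(i-1,t-1)$ or $(i+1,t-1)$.

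The states $(1,0)$ and $(2,0)$ are absorbing, and only $(2,0)$ is labeled $\mathit{bad}$. From $(0,0)$ the agent moves to $(1,0)$ with probability $u$ and to $(2,0)$ otherwise. The MDP starts with the fork, where *left* leads to $(1,H)$ and *right* leads to $(2,H)$. The safety formula is $\psi=\square\neg\mathit{bad}$.

Let $x^t_i$ be the maximal safety probability from $(i,t)$. Then

$$x^0=(u,1,0),\qquad x^t=F_{\sigma_t}(x^{t-1}),\qquad F_\sigma(x)_i=\sigma_ix_i+(1-\sigma_i)\max(x_{i-1},x_{i+1}).\tag{1}$$

The sign of $x^H_1-x^H_2$ determines the safer side.

### B. Reduction from the Bellman Recursion to a Circle Map

Let $\mathbb T=\mathbb R/3\mathbb Z$. For a nonconstant $x\in\mathbb R^3$ with a largest coordinate $x_i$, define

$$w(x)=\sum_j(x_i-x_j),\qquad \theta(x)=i+\frac{x_{i+1}-x_{i-1}}{2w(x)}\in\mathbb T.$$

If two coordinates tie for the maximum, both choices of $i$ give the same angle, so $\theta$ is continuous. The angle determines $x$ up to adding a constant and scaling by a positive number.

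The six orderings of the coordinates correspond to six arcs of length $1/2$. Permuting the lanes rotates or reflects $\mathbb T$. In particular,

$$x_1>x_2\iff\theta(x)\in(0,\tfrac32),\qquad x_1<x_2\iff\theta(x)\in(\tfrac32,3).\tag{2}$$

Densities on $\mathbb T$ are taken relative to the uniform probability measure, and $\operatorname{Var}$ denotes total variation around the circle. A density has mean one, so

$$\sup f-\inf f\le\tfrac12\operatorname{Var}f,\qquad \sup f\le1+\tfrac12\operatorname{Var}f.\tag{3}$$

For $\sigma\in(0,1)^3$, put

$$K(\sigma)=\max_i\frac{4}{\sigma_i\,|1-\sigma_{i-1}-\sigma_{i+1}|}.$$

Call $\sigma$ *regular* if it lies in $[0.249,0.251]^3$.

**Lemma 1.** *Suppose $K(\sigma)<\infty$. Then $F_\sigma$ maps nonconstant vectors to nonconstant vectors and induces a continuous map $T_\sigma$ of $\mathbb T$. If an angle has a density $f$ of bounded variation, its image under $T_\sigma$ has a density $\tilde f$ with*

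$$\operatorname{Var}\tilde f\le24K(\sigma)(1+\operatorname{Var}f).\tag{4}$$

*If $\sigma$ is regular, then*

$$\operatorname{Var}\tilde f\le\tfrac23\operatorname{Var}f+0.3.\tag{5}$$

*Proof.* The map $F_\sigma$ commutes with adding constants and with positive scaling. After permuting the lanes, it suffices to compute it on the arc $0\le\theta\le1/2$. Put $y=\frac12-\theta$ and $z=\frac12+\theta$. The vector $(0,-y,-z)$ has angle $\theta$, and its image is

$$-(\alpha y,\ \beta y,\ \eta z),\qquad\text{where }\alpha=1-\sigma_0,\quad\beta=\sigma_1,\quad\eta=\sigma_2.$$

The image is nonconstant because $\alpha\ne\beta$ and $\eta>0$. Let $\tilde w$ be its value of $w$. There are three cases.

| Largest coordinate | $\tilde w$ | $T_\sigma(\theta)$ |
|---|---|---|
| $0$ | $(\beta-2\alpha)y+\eta z$ | $(\eta z-\beta y)/(2\tilde w)$ |
| $1$ | $(\alpha-2\beta)y+\eta z$ | $1+(\alpha y-\eta z)/(2\tilde w)$ |
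| $2$ | $(\alpha+\beta)y-2\eta z$ | $2+(\beta-\alpha)y/(2\tilde w)$ |

Since $y+z=1$, the derivative of $(a_1y+a_2z)/(b_1y+b_2z)$ is $(a_2b_1-a_1b_2)/(b_1y+b_2z)^2$. In all three cases this gives

$$T_\sigma'(\theta)=-\frac{\eta(\alpha-\beta)}{\tilde w^2}.\tag{6}$$

Let $g=1/|T_\sigma'|$. The function $\tilde w$ is the maximum of the three affine expressions in the table, and $0<\tilde w\le2$. Hence $g\le K(\sigma)$, and $g$ is convex on each of the six arcs. Between the minimizers of two adjacent arcs, $g$ first rises and then falls, whichever way it jumps at their common endpoint. Therefore

$$\operatorname{Var}g\le12(\sup g-\inf g).$$

The new density is $\tilde f(\theta')=\sum_{T_\sigma(\theta)=\theta'}f(\theta)g(\theta)$. We will use

$$\operatorname{Var}(fg)\le(\sup g)\operatorname{Var}f+(\sup f)\operatorname{Var}g.\tag{7}$$

By (6), $T_\sigma$ is strictly monotone on each arc. Monotone changes of variable preserve variation, and variation is subadditive. Counting the two endpoints of each arc gives

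$$\operatorname{Var}\tilde f\le\operatorname{Var}(fg)+12\sup(fg).$$

By (3) and (7), this is at most $K(\sigma)(24+13\operatorname{Var}f)$, which proves (4).

Now let $\sigma$ be regular. Since $y\le1/2\le z$, the second expression for $\tilde w$ lies in $[0.248,0.252]$ and the third is at most $0.252$. The first is at most the second. Thus $\tilde w\in[0.248,0.252]$, and

$$0.488\le\frac{0.248^2}{0.251\cdot0.502}\le g\le\frac{0.252^2}{0.249\cdot0.498}\le0.513.$$

It follows that $\operatorname{Var}g\le0.3$.

Moreover, $T_\sigma'<0$ on all six arcs, so $T_\sigma$ is a covering map of the circle. As $\theta'$ goes once around $\mathbb T$, its preimages together go once around $\mathbb T$. Hence no endpoint terms arise, and

$$\operatorname{Var}\tilde f\le\operatorname{Var}(fg)\le0.513\operatorname{Var}f+0.3\left(1+\tfrac12\operatorname{Var}f\right).$$

This proves (5). ∎

Fix the slips, with $K(\sigma_t)<\infty$ for all $t$, and let $u$ be uniform on an interval $I\subseteq[0,1]$ of length $h$. Write $f_t$ for the density of $\theta(x^t)$, and put

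$$Y_t=\max(\operatorname{Var}f_t-0.9,\ 0).$$

We have $\theta(x^0)=1-u/(4-2u)$, whose derivative in $u$ is $-(2-u)^{-2}$. So $f_0$ is monotone on an arc, vanishes elsewhere, and is at most $12/h$. With Lemma 1, this gives

$$Y_0\le\frac{24}{h},\qquad Y_t\le\begin{cases}\frac23Y_{t-1}&\text{if }\sigma_t\text{ is regular},\\ 48K(\sigma_t)(1+Y_{t-1})&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma 2.** *If $Y_H\le0.1$, then a learner with $N$ samples succeeds with probability at most $5/8+Nh/2$. This holds even if it knows $I$ and every row other than the one containing $u$.*

*Proof.* We have $\operatorname{Var}f_H\le1$. By (3), the averages of $f_H$ over two complementary half-circles differ by at most $1/2$. They sum to $2$, so each half-circle has probability at most $5/8$. By (2), each side is the safer one with probability at most $5/8$, and ties have probability zero.

Run the learner a second time with $u$ replaced by the midpoint of $I$. The two runs can be coupled to agree except with probability $Nh/2$. The second output is independent of $u$. By Example 1, it is adequate for the true MDP with probability at most $5/8$. ∎

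### C. Exponential Dependence on the Environment

The first part of the next theorem is local: in a box of constant width, knowing the MDP to exponential precision is still not enough. The second part treats uniformly random MDPs.

**Theorem 1.** *Let $\psi=\square\neg\mathit{bad}$ and $\varphi=\lozenge\mathit{goal}$.*

*(i) Fix any regular slips in the lane MDP. Let $u$ be uniform on any subinterval of $[0,1]$ of length at least $240(2/3)^H$. Every learner that succeeds with probability at least $2/3$ uses at least $(3/2)^H/5760$ samples.*

*(ii) There are constants $c>0$ and $d$ such that, for all large $m$, some skeleton with at most $m$ edges and supports of size at most $d$ has the following property. Under the uniform prior, every learner that succeeds with probability at least $2/3$ uses at least $2^{cm}$ samples. The skeleton has at most two actions per state and is acyclic apart from two absorbing states.*

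*Proof.* (i) Put $h_0=240(2/3)^H$. Split the interval into cells of length between $h_0$ and $2h_0$. On each cell, (8) gives $Y_H\le0.1$. By Lemma 2, the success probability is at most $5/8+Nh_0$. Hence $N\ge1/(24h_0)$.

(ii) Let $d$ be a multiple of four. For $t\geq 1$, give the state $(i,t)$ a single action with $d$ new successors. A quarter of them lead deterministically to $(i,t-1)$, and the rest lead to the choice state. Recursion (1) and Lemma 2 still apply, with $\sigma_{t,i}$ equal to the total probability of that quarter.

Under the uniform prior, the slips are independent. Each is distributed as the $(d/4)$-th smallest of $d-1$ independent uniform variables, so its density is at most $d$. By Hoeffding's inequality, $\sigma_t$ is irregular with probability $e^{-\Omega(d)}$.

We use the elementary bound

$$\int_0^1|s-a|^{-1/2}\,ds\le3\qquad(a\in\mathbb C).\tag{9}$$

Together with independence, it gives $\mathbb E K(\sigma_t)^{1/2}\le6(3d)^2$. By the Cauchy–Schwarz inequality,

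$$\xi:=\mathbb E\big[(48K(\sigma_t))^{1/4}\,\mathbf 1\{\sigma_t\text{ is irregular}\}\big]\longrightarrow0\quad\text{as }d\to\infty.$$

Fix $d$ with $\xi\le10^{-4}$. The skeleton then has $\Theta(H)$ edges.

Split $[0,1]$ into cells of length $h=1/\lceil1.25^H\rceil$, and fix a cell. By (8) and the independence of $\sigma_t$ and $Y_{t-1}$,

$$\mathbb EY_t^{1/4}\le\big((2/3)^{1/4}+\xi\big)\mathbb EY_{t-1}^{1/4}+\xi\le0.91\,\mathbb EY_{t-1}^{1/4}+\xi.$$

Since $0.91\cdot1.25^{1/4}<1$, for large $H$ we obtain

$$\mathbb EY_H^{1/4}\le0.91^H(24/h)^{1/4}+\xi/0.09\le0.002.$$

Markov's inequality gives $\Pr(Y_H>0.1)\le0.01$. Apply Lemma 2 conditionally on the cell and on all other rows. The success probability is at most $5/8+0.01+Nh/2$. Thus $N\ge0.06\cdot1.25^H$. ∎

### D. Triply Exponential Dependence on the Specification

We now move the stages from the environment into the safety formula. The formula makes the agent maintain a long binary counter, which is checked at random addresses. Addressed counters are standard in LTL hardness proofs; see, for example, [22]. Here we must also ensure that miscounting never improves safety.

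**Theorem 2.** *There are a fixed skeleton and a constant $c>0$ with the following property. For every large $\ell$, there is a safety formula $\psi$ of length at most $\ell$ such that, with $\varphi=\lozenge\mathit{goal}$ and the uniform prior, every learner that succeeds with probability at least $2/3$ uses at least*

$$2^{2^{2^{\ell^c}}}$$

*samples.*

*Proof.* **The environment.** It starts with the fork and has two coin states. The first has $d$ outcome states, a quarter labeled *heads* and the rest *tails*. Fix $d$ so large that the heads probability $\sigma$ lies in $[0.249,0.251]$ with prior probability at least $0.99$. We condition on this event. The second coin has outcomes *pass* and *fail*, with probabilities $u$ and $1-u$.

There is also one state for each of the letters

$$\mathit{lane}_0,\ \mathit{lane}_1,\ \mathit{lane}_2,\qquad \mathit{entry}_{be}\ \ (b,e\in\{0,1\}),\qquad \mathit{bit}_0,\ \mathit{bit}_1,\qquad \mathit{check},\ \mathit{end},\ \mathit{blank},$$

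labeled by that letter. From every state other than $s_0$ and the two coins, the agent can move deterministically to any letter state or coin state. It can thus write letters and flip coins. A flip takes two time steps.

**The intended words.** Fix $k$ and put $H=2^{2^k}$. After the fork, an intended word has rounds $j=0,\dots,H-1$. Round $j$ consists of the following parts.

1. A lane letter.
2. A table with one entry for each address in $\{0,1\}^k$, in increasing order. An entry is a letter $\mathit{entry}_{be}$ followed by its $k$ address bits. Here $b$ is the binary digit of $j$ at that address, and $e$ is the carry into that digit when $1$ is added to $j$.
3. The letter *check*, then $k$ flips of the first coin, read as a *challenge* address, and then an *answer* bit equal to the digit at that address.
4. One more flip of the first coin.

The first lane is $1$ after *left* and $2$ after *right*. The next lane letter repeats the current lane if the flip in part 4 is heads, and differs from it otherwise.

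After the last round come a final lane letter, obeying the same rule, then *end*, $2k$ flips of the first coin, one flip of the second coin, and *blank* forever. The word *crashes* if all these $2k$ flips are heads and, in addition, either the final lane is $2$, or it is $0$ and the second coin fails.

**The formula.** Define

$$\mathsf N\chi=(\neg\mathit{check})\,\mathsf W\,(\mathit{check}\wedge\chi),\qquad \mathsf N_2\chi=\mathsf N\bigcirc\mathsf N\chi.$$

These evaluate $\chi$ at the next and the second next *check*, and hold vacuously if that *check* does not exist. The formula $\psi$ is the conjunction of four groups of rules.

*Local rules* prescribe the order of the letter types and the first lane, and forbid a crash. They require each table to start with address zero and carry $1$, addresses to increase by one up to $1^k$, and the carry after $\mathit{entry}_{be}$ within a table to be $b\wedge e$. A round is the last exactly when its last entry has $b=e=1$. Each of these rules concerns a window of $O(k)$ letters and has a Boolean description of size polynomial in $k$.

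The *initial rule* is $(\neg\mathit{entry}_{10}\wedge\neg\mathit{entry}_{11})\,\mathsf W\,\mathit{check}$.

The *lane rules* are, for each $i$,

$$\square\Big(\mathit{lane}_i\to\mathsf N\bigcirc^{2k+3}\big((\mathit{heads}\wedge\bigcirc\mathit{lane}_i)\vee(\mathit{tails}\wedge\bigcirc\neg\mathit{lane}_i)\big)\Big).$$

For the *link rules*, write $o_1=\mathit{heads}$ and $o_0=\mathit{tails}$. For all $b,e$ and both pairs $(\mathsf O,a)\in\{(\mathsf N,b),(\mathsf N_2,b\oplus e)\}$, include

$$\square\Big(\mathit{entry}_{be}\to\Big[\mathsf O\bigcirc^{2k+1}\mathit{bit}_a\ \vee\bigvee_{1\le i\le k,\ v\in\{0,1\}}\big(\bigcirc^i\mathit{bit}_v\wedge\mathsf O\bigcirc^{2i}o_{1-v}\big)\Big]\Big).$$

The large disjunction says that the entry's address differs from the challenge. So the answer must equal both the challenged digit of the current table and the updated digit of the previous table.

The formula $\psi$ is a safety formula of length $k^{O(1)}$. An intended word satisfies it exactly when the word does not crash.

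**Departures do not help.** Consider the first move that leaves the prefixes of intended words. Unless it writes a wrong digit in a table $j\ge1$, it violates $\psi$ surely.

In the remaining case, the local rules force the agent to finish the table and face a challenge. With probability at least $0.249^k$, the challenge is the address of the wrong digit. The two link rules then demand different answers. Continuing as intended would instead violate $\psi$ with probability at most $\sigma^{2k}<0.249^k$.

Thus replacing all play from the first departure by intended play never lowers the safety probability.

**The values.** Intended play follows (1) with all slips equal to $\sigma$. The maximal safety probabilities after *left* and *right* are therefore

$$1-\sigma^{2k}(1-x_1^H)\qquad\text{and}\qquad1-\sigma^{2k}(1-x_2^H).$$

The safer side is again given by (2), and only one row depends on $u$. So the proofs of Lemma 2 and Theorem 1(i) apply. After removing the conditioning, the success probability is at most

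$$5/8+0.01+240N(2/3)^H.$$

Hence $N\ge(3/2)^H/8000$. Take $k$ to be a sufficiently small power of $\ell$, rounded down. ∎

## IV. Model-Free RL without Environment-Dependent Parameters

### A. Lexicographically Optimal Policies for Product MDPs

A state of the product MDP $\mathcal M^\times$ consists of a state of $\mathcal M$ and a state of each automaton. An action consists of an action of $\mathcal M$ and a successor of $\mathcal A_\varphi$ on the current label. The product has $n\le mq^2$ state-action pairs. One sample from $\mathcal M$ simulates one product transition. A memoryless product policy induces a finite-memory policy for $\mathcal M$.

From now on, $s$ denotes a product state. Let $B_1$ and $B_2$ be the accepting sets for $\psi$ and $\varphi$. The complement of $B_1$ cannot be left, so $\square B_1$ is equivalent to $\square\lozenge B_1$.

Let $A_0(s)$ be the set of all product actions. For $i=1,2$, work in the product restricted to $A_{i-1}$. Let $U_i(s,a)$ be the maximal probability of $\square\lozenge B_i$ after taking $a$ at $s$, and let $A_i(s)$ be the set of maximizing actions. Let $U_3$ be the optimal action value for $(1-\gamma)G$ in the product restricted to $A_2$. Put $V_i(s)=\max_{a\in A_{i-1}(s)}U_i(s,a)$.

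The next lemma is essentially Lemma 1 of [1]. We include a proof.

**Lemma 3.** *Every memoryless product policy whose support at each state $s$ is exactly $A_2(s)$ induces a policy with $J_1=v_1=V_1(s_0)$ and $J_2=v_2=V_2(s_0)$. Moreover, $(1-\gamma)v_3\le V_3(s_0)$.*

*Proof.* Under any product policy, $V_1(s_t)$ is a supermartingale, and the safety probability is at most $\mathbb EV_1(s_t)$. Using an action outside $A_1$ with positive probability therefore causes a strict loss. If only $A_1$ is used, the process is a martingale. Since $V_1$ vanishes outside $B_1$,

$$\Pr(\square B_1)=\lim_t\Pr(s_t\in B_1)\ge V_1(s_0).$$

So the maximally safe policies are those that almost surely use only $A_1$. By the same supermartingale argument, such a policy can attain $V_2(s_0)$ only if it almost surely uses only $A_2$.

Take a memoryless policy with support $A_2$. Then $V_2(s_t)$ is a martingale, so $V_2$ is constant on each BSCC. Each BSCC is closed under all actions in $A_2$, and hence under an optimal Büchi policy of the product restricted to $A_1$. If the constant is positive, the BSCC must therefore meet $B_2$. The acceptance probability is thus at least $\mathbb E\lim_tV_2(s_t)=V_2(s_0)$.

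Finally, take any finite-memory policy for $\mathcal M$ and apply suitability to its finite Markov chain. This lifts it to a product policy with the same safety probability and return, and with acceptance probability $J_2$. The restrictions just proved give $v_1\le V_1(s_0)$, $v_2\le V_2(s_0)$ and $(1-\gamma)v_3\le V_3(s_0)$. ∎

### B. Reduction to Rewards and Bounds on the Action Gaps

Two quantities govern the analysis. The algorithm uses neither.

Let $\Delta$ be the smallest positive gap $V_i(s)-U_i(s,a)$ for $i=1,2$, or $1$ if there is none. Let $D$ be the least number at least $1$ that bounds, for every pure memoryless policy and every initial state, the expected time to reach each of the following sets:

- the union of the BSCCs;
- for $i=1,2$, the union of $B_i$ and the BSCCs disjoint from $B_i$.

For $r\in(0,1)$ and $i=1,2$, we use the rewards and discounts of [2]:

$$(\rho_i(s),\Gamma_i(s))=\begin{cases}(r,\ 1-r)&s\in B_i,\\(0,\ 1-r^2)&s\notin B_i.\end{cases}$$

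Also put $\rho_3=(1-\gamma)R$ and $\Gamma_3=\gamma$. Let $Q_i$ be the unique solution of

$$Q_i(s,a)=\rho_i(s)+\Gamma_i(s)\,\mathbb E\Big[\max_{a'\in A_{i-1}(s')}Q_i(s',a')\ \Big|\ s,a\Big].\tag{10}$$

Then $Q_3=U_3$.

**Lemma 4.** *For $i=1,2$, we have $\|Q_i-U_i\|_\infty\le3rD$.*

*Proof.* Fix a pure memoryless policy. Its return is the winning probability of the following experiment. At a state in $B_i$, stop and win with probability $r$. At any other state, stop and lose with probability $r^2$.

The experiment stops before reaching a BSCC with probability at most $rD$. It cannot win in a BSCC disjoint from $B_i$. In a BSCC that meets $B_i$, an average of $1/r$ visits to $B_i$ is needed to win, and each visit is preceded by at most $D$ other steps in expectation. The probability of losing there is at most $r^2\cdot D/r=rD$.

The return is therefore within $2rD$ of the acceptance probability. Both objectives have pure memoryless optimal policies, so their optimal state values also differ by at most $2rD$. The first step in (10) adds an error of at most $r$. ∎

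**Lemma 5.** *Under a $\kappa$-smooth prior, with probability at least $1-\delta/2$,*

$$D\le n2^n/\zeta\quad\text{and}\quad\Delta\ge2^{-n}\zeta,\qquad\text{where }\zeta=\Big(\frac{\delta}{2^{n+2}(n+2)(3\kappa d)^m}\Big)^{4q}.$$

*Proof.* Parametrize each row by all but one of its positive entries. There are at most $m$ variables, and their joint Lebesgue density is at most $(\kappa d)^m$.

Let $p$ be a monic polynomial in one variable of degree at most $2q$. Factoring $p$, and applying the AM–GM inequality and (9), gives $\int_0^1|p|^{-1/(4q)}\le3$.

Now let $p$ be a nonzero integer polynomial of degree at most $2q$ in each variable. Integrate out one variable at a time, passing to the leading coefficient at each step. The last coefficient is a nonzero integer. Hence $\mathbb E|p|^{-1/(4q)}\le(3\kappa d)^m$, and

$$\Pr(|p|<\zeta)\le(3\kappa d)^m\zeta^{1/(4q)}.\tag{11}$$

Fix a pure memoryless policy $\pi$ and $i\in\{1,2\}$. Its BSCCs depend only on the skeleton. For each of the two corresponding target sets in the definition of $D$, let $M$ be the transition matrix restricted to the complement. Put $Z=\det(\mathrm{Id}-M)$. This is a nonzero integer polynomial. Each variable occurs affinely in at most $q$ rows, so $Z$ has degree at most $q$ in that variable.

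Every minor of $\mathrm{Id}-M$ has absolute value at most $2^n$, since its rows have $\ell_1$-norm at most $2$. By Cramer's rule, the expected hitting times are at most $n2^n/|Z|$.

Let $V^\pi$ be the probability of $\square\lozenge B_i$ under $\pi$, and take $Z$ for the union of the BSCCs. Again by Cramer's rule, for each pair $(s,a)$ the expression

$$Z\cdot\big(V^\pi(s)-\mathbb E[V^\pi(s')\mid s,a]\big)$$

is an integer polynomial of degree at most $q+1\le2q$ in each variable.

There are at most $2^n$ pure memoryless policies, so we have listed at most $2^{n+1}(n+2)$ polynomials. Discard those that vanish identically. By (11), with probability at least $1-\delta/2$ all the others have absolute value at least $\zeta$. This gives the bound on $D$. Each of $V_1,V_2$ equals some $V^\pi$, so it also gives the bound on $\Delta$. ∎

### C. Model-Free Learning Algorithm

**Algorithm 1.** For phases $k=2,3,\dots$, set $r=k^{-2}$ and $\hat A_0=A_0$. Then do the following for $i=1,2,3$.

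1. Set $Q=0$.
2. Perform $k^5$ synchronous updates of $Q$ by (10), with $\hat A_{i-1}$ in place of $A_{i-1}$. Replace each expectation by the average of $k^{13}$ fresh samples.
3. Let $\hat A_i(s)$ consist of the actions in $\hat A_{i-1}(s)$ whose $Q$-value is within $1/k$ of the maximum over that set.

At the end of the phase, output the memoryless policy that chooses uniformly from $\hat A_3(s)$ with probability $1-1/k$, and uniformly from $\hat A_2(s)$ otherwise.

The algorithm stores $O(n)$ numbers. It estimates no transition probabilities and uses neither the supports nor the prior. We have not optimized the powers of $k$.

**Theorem 3.** *Algorithm 1 has the following properties.*

*(i) On every finite MDP, almost surely, all but finitely many outputs have $J_1=v_1$ and $J_2=v_2$, and their returns $J_3$ converge to $v_3$.*

*(ii) There is an absolute constant $C$ such that, for $\nu,\delta\in(0,1)$ and every $\kappa$-smooth prior, with probability at least $1-\delta$ the current output is $\nu$-optimal at all times after*

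$$\Big(\frac{(2\kappa d)^m}{\delta\nu(1-\gamma)}\Big)^{Cq^3}$$

*samples.*

*Proof.* Fix $\nu\in(0,1)$ and consider a phase with

$$k\ge k_0:=\max\Big\{10D,\ \frac3\Delta,\ \frac{3}{\nu(1-\gamma)^2}\Big\}.$$

All iterates lie in $[0,1]$, and all discounts are at most $1-k^{-4}$. By Hoeffding's inequality, every average in the phase is within $k^{-6}$ of its conditional expectation, except with probability at most $6nk^5e^{-2k}$. Assume that this holds.

If $\hat A_{i-1}=A_{i-1}$, the contraction property of (10) gives, after step 2,

$$\|Q-Q_i\|_\infty\le(1-k^{-4})^{k^5}+k^4k^{-6}\le2k^{-2}.$$

By Lemma 4 and $Q_3=U_3$, it follows that $\|Q-U_i\|_\infty\le5D/k^2\le1/(2k)$.

For $i=1,2$, step 3 therefore keeps every optimal action. It removes every other action, because its estimated gap is at least $\Delta-1/k>1/k$. By induction, $\hat A_1=A_1$ and $\hat A_2=A_2$. Lemma 3 now gives $J_1=v_1$ and $J_2=v_2$.

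Every action in $\hat A_3$ has $V_3(s)-U_3(s,a)\le2/k$. The output's expected gap at each state is thus at most $3/k$. Summing the discounted gaps and using Lemma 3 gives

$$J_3\ge v_3-\frac{3}{k(1-\gamma)^2}\ge v_3-\nu.$$

The failure probabilities are summable, so the Borel–Cantelli lemma proves (i).

For (ii), the failure probabilities of the phases after $O(\log(2n/\delta))$ sum to at most $\delta/2$. Lemma 5 bounds $k_0$ except with probability $\delta/2$. The phases up to $k$ use at most $3nk^{19}$ samples. Substituting $n\le mq^2$ gives the stated bound. ∎

Part (i) also holds when the learner can only run episodes from $s_0$, provided every state of $\mathcal M$ is reachable. It can then obtain each requested sample by repeating random walks of length $|S|$ until it reaches the required state.

Theorems 1–3 answer Problem 1. Fix $\kappa\geq 1$, $\gamma\ge1/2$, $\nu\le1/4$, success probability $2/3$, and a sufficiently large constant $d$. For the specifications of Theorem 1, the hardest skeletons with at most $m$ edges need $2^{\Theta(m)}$ samples. For the skeleton of Theorem 2, the hardest specifications of length at most $\ell$ need between $2^{2^{2^{\ell^c}}}$ and $2^{2^{2^{O(\ell)}}}$ samples. Both statements hold for $\nu$-optimal policies and for $\nu$-adequate policies.

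### D. Learning with Two Objectives

The exponential lower bound needs all three objectives. The following comparison is close to the result of [7] and uses a classical perturbation bound.

**Proposition 1.** *Suppose that $\psi=\mathrm{true}$, or $\varphi=\mathrm{true}$, or $R\equiv0$. Under every $\kappa$-smooth prior, an $\epsilon$-adequate policy can be learned with probability $1-\delta$ from a number of samples polynomial in $m,q,\kappa,1/\epsilon,1/\delta$ and $1/(1-\gamma)$.*

*Proof.* With probability at least $1-\delta/2$, every positive transition probability is at least $\delta/(2\kappa md)$. Polynomially many samples then estimate all of them within a factor $1+\tau$, for any inverse polynomial $\tau$, except with probability $\delta/2$.

For a memoryless product policy, possibly randomized, the two acceptance probabilities are absorption probabilities. So is $(1-\gamma)J_3$: stop at each step with probability $1-\gamma$, and then win with probability $R(s)$. In a chain with at most $n$ transient states, an absorption probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $n$ [23, Ch. 6, §3]. Each estimated value is therefore correct within a factor $(1+\tau)^{2n}$. Choose $\tau$ so that the two acceptance probabilities and $J_3$ have error at most $\epsilon/5$ for every such policy.

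Consider the two remaining objectives. Call a memoryless policy feasible if its estimated first value is within $2\epsilon/5$ of the estimated maximum. Output a feasible policy whose estimated second value is within $\epsilon/5$ of the supremum over feasible policies.

By Lemma 3, a policy with support $A_2$ that is nearly greedy for $U_3$ is $\epsilon/5$-optimal, and it is feasible. Comparing with it shows that the output loses at most $4\epsilon/5$ in each objective. ∎

## V. Case Study

Consider the lane MDP with every slip equal to $1/4$. The table in Lemma 1 gives $T_\sigma(\theta)=3/2-2\theta$, so each stage multiplies $\theta-1/2$ by $-2$. By (2), *left* is strictly safer exactly when

$$(-2)^H\,\frac{1-u}{2-u}\in\big(-\tfrac12,\,1\big)\pmod 3.$$

Take $H=100$, which gives $606$ states. The safer side changes within every interval of $u$ of length $5\cdot10^{-30}$. At each change, $(v_2,v_3)$ jumps between $(1,0)$ and $(0,\gamma)$.

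The difficulty persists when the $300$ slips are moved arbitrarily within $[0.249,0.251]$. By Theorem 1(i), a learner that knows all of them still needs more than $7\cdot10^{13}$ samples when $u$ is uniform.

The safety at stake is tiny. With slips equal to $1/4$, each stage divides $w$ by four, so the two sides differ in safety by at most $2\cdot4^{-H}$. Strict priority lets this difference decide whether the task is performed at all.

## VI. Conclusion

Safe yet effective controllers can be learned model-free, in the limit, without any environment-dependent parameter. On randomly perturbed MDPs, the number of samples needed is in general exponential in the size of the environment and triply exponential in the length of the specifications. Building a model or knowing the transition graph does not avoid this cost, and neither does allowing a constant error in every objective.

The bounds determine these orders of growth but not the constants in the exponents. They concern strict priorities and perturbations that preserve the transition graph. A general polynomial guarantee would have to restrict the graph or change the objective, for example by accepting any policy within a stated safety budget.
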